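# Near-Minimaxity of the Pitman Estimator of Ordered Location Parameters, with Sharp Constants for Normal and Exponential Populations

Claude

*Autonomous unpublished manuscript*

## Summary

Let $\theta_1,\ldots,\theta_k$ be the location parameters of independent populations with known, possibly different, log-concave densities. The parameters obey a given partial order and the loss is the unweighted sum of squared errors. We prove that the risk of the Pitman estimator is at most 56 times the minimax risk, for every $k$, every order and all scales and sample sizes. For normal populations with known unequal variances the best constant is exactly 3. For exponential populations with known unequal scales it is exactly 9. Both values are approached under the simple order when the $i$th variance is $1/i$.

*Key Words* : Order restriction, Pitman estimator, Unequal variances, Log-concave density, Minimax risk.

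## Introduction

The Pitman estimator $\delta_p$ of ordered location parameters is the posterior mean under the uniform prior on the restricted parameter space. Blumenthal and Cohen [1] asked when it is minimax under the sum of squared errors. For two populations they found sufficient conditions on the density, and they reported numerical evidence that minimaxity can fail. Kumar and Sharma [9] allowed the two densities to differ, and in [10] proved minimaxity for $k$ normal populations with equal variances. In [11] they treated unequal variances, but had to replace the loss by $\sum(a_i-\theta_i)^2/\sigma_i^2$. Hartigan [5] proved the corresponding risk bound for a normal mean in any convex set with nonempty interior, and Tsukuma and Kubokawa [16] studied minimaxity and admissibility on polyhedral cones. The minimax value is known very generally; see Marchand and Strawderman [12].

These bounds on the risk of $\delta_p$ for general $k$ need normal errors and a loss matched to their covariance. A mismatch can destroy minimaxity, as Kubokawa and Strawderman [8] showed for linear combinations of positive parameters. Freyberger and Kappenberg [3] study a similar difficulty for projection estimators. For the original problem, with many populations, unequal scales and the ordinary loss, we know of no earlier bound on the ratio of the risk of $\delta_p$ to the minimax risk that is free of $k$ and the scales, even in the normal case.

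In this paper we obtain such a bound for all log-concave populations and all partial orders (Theorem 2.1). We determine the best constant for normal populations (Theorem 2.2) and for exponential populations (Theorem 2.3). The phenomenon depends on the order structure, since no such bound holds over all convex cones (Remark 1).

Our starting point is Hartigan's use of the divergence theorem with the vector field $t-\theta$. For an order restriction the field with coordinates $(t_i-\theta_i)^3$ also points outward on the boundary, and it has the right homogeneity for the unweighted loss. A related monotonicity underlies the error-reducing properties of isotonic regression in [14].

## 2. *Results*

Let $X_i=\theta_i+\varepsilon_i$, $i=1,\ldots,k$, where the $\varepsilon_i$ are independent with known densities $f_i$ and finite variances $\sigma_i^2$. We assume that $f_i=e^{-V_i}$ on an open interval $J_i$, with $V_i$ locally Lipschitz, and that $f_i=0$ elsewhere. Every log-concave density has this form, with $V_i$ convex. For a partial order $\preceq$ on $\{1,\ldots,k\}$ put

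$$\Omega=\{\theta:\theta_i\le\theta_j\text{ whenever } i\preceq j\},\qquad L(\theta,a)=\sum_{i=1}^k(a_i-\theta_i)^2. \tag{2.1}$$

The Pitman estimator is

$$\delta_p(x)=\frac{\int_\Omega t\,\prod_i f_i(x_i-t_i)\,dt}{\int_\Omega \prod_i f_i(x_i-t_i)\,dt}, \tag{2.2}$$

and its risk is denoted by $R(\theta,\delta_p)$. When population $i$ supplies a random sample of size $n_i$, the likelihood of that sample replaces $f_i(x_i-t_i)$.

Let $T_i$ be the unrestricted Pitman estimator of $\theta_i$. The vector $(T_1,\ldots,T_k)$ has constant risk and is minimax on $\mathbb R^k$ [7]. Since $\Omega$ is a convex cone with nonempty interior, a sequence of its translates increases to $\mathbb R^k$. By Theorem 1 of [12], such a restriction leaves the minimax value unchanged. The minimax risk on $\Omega$ is therefore

$$M=\sum_{i=1}^k E(T_i-\theta_i)^2,$$

which equals $\sum\sigma_i^2$ when there is one observation from each population.

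Take one observation from each population and fix $\theta\in\Omega$. Given $x$, with $\varepsilon_i=x_i-\theta_i\in J_i$, the posterior density of $z=t-\theta$ is proportional to

$$\rho(z)=\prod_i f_i(\varepsilon_i-z_i),\qquad z\in K=\Omega-\theta .$$

We write $\langle\cdot\rangle$ for posterior expectation and $E$ for expectation over the data. Thus $\delta_{pi}-\theta_i=\langle z_i\rangle$. For $c>0$ define

$$G_i(x)=\operatorname*{ess\,sup}_{y\in J_i}\ (x-y)^2\{3+c+(x-y)V_i'(y)\}. \tag{2.3}$$

**Lemma 2.1 :** Let $I=\prod[\alpha_i,\beta_i]$, where $\alpha_i<0<\beta_i$ and $\varepsilon_i-[\alpha_i,\beta_i]\subset J_i$. Then

$$\sum_i\int_{K\cap I}\{3z_i^2+z_i^3V_i'(\varepsilon_i-z_i)\}\rho\,dz\ \ge\ \sum_i\beta_i^3\int_{K\cap I\cap\{z_i=\beta_i\}}\rho\ \ge\ 0, \tag{2.4}$$

the last integrals being $(k-1)$-dimensional. Consequently

$$L(\theta,\delta_p(x))\le\sum_i\langle z_i^2\rangle\le \frac1c\sum_i G_i(\varepsilon_i). \tag{2.5}$$

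*Proof.* The left side of (2.4) is the integral over the polytope $K\cap I$ of the divergence of the Lipschitz field $\rho(z)(z_1^3,\ldots,z_k^3)$. It therefore equals the outward flux.

A facet inherited from $K$ has the form $z_i-z_j=\theta_j-\theta_i$ with $i\preceq j$, and its outer normal is $(e_i-e_j)/\sqrt2$. There $z_i\ge z_j$, so the flux density $\rho\,(z_i^3-z_j^3)/\sqrt2$ is nonnegative. On the facets $z_i=\alpha_i$ and $z_i=\beta_i$ the flux densities are $|\alpha_i|^3\rho$ and $\beta_i^3\rho$. This proves (2.4).

Adding $c\sum_i\int_{K\cap I}z_i^2\rho$ to both sides and using (2.3), we get

$$c\sum_i\int_{K\cap I}z_i^2\rho\le\sum_iG_i(\varepsilon_i)\int_{K\cap I}\rho .$$

Let $I$ increase to the set where $\rho>0$. Monotone convergence and Jensen's inequality give (2.5). ∎

**Lemma 2.2 :** Let $\varepsilon$ have a log-concave density $e^{-V}$ on $J$, with mean 0 and variance 1, and put $W=V-\inf V$. Then

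$$|y|\le W(y)+2\quad(y\in J),\qquad P\{W(\varepsilon)>w\}\le e^{-w}\quad(w\ge0).$$

*Proof.* Fix $y\in J$. By convexity, $(y-x)V'(x)\le W(y)-W(x)\le W(y)$ for almost every $x$. Multiply by $(x+b)^2e^{-V(x)}$ and integrate by parts over a compact subinterval of $J$ containing $y$. Both boundary terms on the left are nonnegative and may be dropped. Letting the subinterval increase to $J$ gives

$$2by-3-b^2=E\{2(y-\varepsilon)(\varepsilon+b)-(\varepsilon+b)^2\}\le W(y)(1+b^2).$$

This holds for all real $b$. Hence $y^2\le(W(y)+1)(W(y)+3)\le(W(y)+2)^2$.

Next, the length $\ell(u)$ of the interval $\{W\le u\}$ is concave in $u>0$, so $\ell'$ is nonincreasing. With $C=\int_J e^{-W}$,

$$P\{W(\varepsilon)>w\}=\frac{e^{-w}}C\int_0^\infty e^{-u}\ell'(u+w)\,du\le e^{-w}P\{W(\varepsilon)>0\}.\qquad∎$$

**Theorem 2.1 :** Suppose that $f_1,\ldots,f_k$ are log-concave. For every partial order and all sample sizes $n_1,\ldots,n_k$,

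$$R(\theta,\delta_p)\le 56\,M\qquad\text{for all }\theta\in\Omega .$$

*Proof.* First let every $n_i=1$, and take $c=4$. By (2.5) it suffices to show that $EG_i(\varepsilon_i)/4\le56\sigma_i^2$. This assertion is unchanged by translating or rescaling $\varepsilon_i$. We may thus assume mean 0 and variance 1, and drop the index.

Put $Y(x)=|x|+W(x)$. Convexity and Lemma 2.2 give

$$(x-y)V'(y)\le W(x)-W(y)\le W(x)+2-|y|\le 2+Y(x)-|x-y| .$$

Therefore

$$G(x)\le\sup_{u\ge0}u^2\{9+Y(x)-u\}=\tfrac4{27}\{9+Y(x)\}^3 .$$

Lemma 2.2 also gives $EW(\varepsilon)^j\le j!$ and $Y\le2(1+W)$. So $Y=Y(\varepsilon)$ satisfies $EY\le2$, $EY^2\le(1+\sqrt2)^2<6$ and $EY^3\le128$. It follows that

$$\tfrac14EG(\varepsilon)\le\frac{729+243\cdot2+27\cdot6+128}{27}<56 .$$

For general sample sizes, condition on the ancillary statistics $A_{ij}=X_{ij}-T_i$. The variables $T_i-\theta_i$ are then independent with mean zero and densities $f_i^A(y)\propto\prod_jf_i(A_{ij}+y)$, which are log-concave. The likelihood is proportional to $\prod_if_i^A(T_i-t_i)$, so $\delta_p$ is the estimator (2.2) of the conditional problem. Its conditional risk is at most $56\sum_iE\{(T_i-\theta_i)^2\mid A\}$. Taking expectations completes the proof. ∎

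The sharp results use three standard facts.

(a) Marginals of log-concave functions are log-concave (Prékopa [13]).

(b) A density on the line proportional to $\pi(z)e^{-(z-x)^2/2}$, with $\pi$ log-concave, satisfies $\operatorname{Var}g\le E\,g'^2$ for smooth $g$ (Brascamp and Lieb [2]).

(c) Consider a density proportional to $\prod_i h_i(t_i)$ on $\{t_1\le\cdots\le t_k\}$. Reweighting it by a nonnegative function that is nondecreasing in each coordinate cannot lower any coordinate mean. Reweighting by a nonincreasing one cannot raise any. This is the association inequality for totally positive densities (Karlin and Rinott [6]).

**Theorem 2.2 :** Let $X_i\sim N(\theta_i,\sigma_i^2)$ be independent, with known variances.

(i) For every partial order and every $\theta\in\Omega$, $R(\theta,\delta_p)<3M$.

(ii) For the order $\theta_1\le\cdots\le\theta_k$ with $\sigma_i^2=1/i$, $R(0,\delta_p)/M\to3$ as $k\to\infty$.

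*Proof of (i).* Let $d_i$, $v_i$ and $\kappa_i$ be the posterior mean, variance and third central moment of $z_i/\sigma_i$. By (a), the posterior law of this variable is of the type in (b). Taking $g(u)=u$ gives $v_i\le1$, and taking $g(u)=(u-d_i)^2$ gives $\operatorname{Var}g\le4v_i$. By the Cauchy–Schwarz inequality,

$$0<v_i\le1,\qquad|\kappa_i|\le2v_i. \tag{2.6}$$

Repeated use of (b) bounds every central moment uniformly in $x$. Also $\delta_p$ is Lipschitz, because $\partial\delta_{pi}/\partial x_j$ is a posterior covariance divided by $\sigma_j^2$. All posterior moments therefore grow at most polynomially in $x$.

Letting $I$ increase to $\mathbb R^k$ in (2.4), we obtain

$$\sum_i\sigma_i^{-2}\{\langle z_i^4\rangle-\varepsilon_i\langle z_i^3\rangle\}\le3\sum_i\langle z_i^2\rangle .$$

Stein's identity [15] gives

$$E\{\varepsilon_i\langle z_i^3\rangle\}=\sigma_i^2E\frac{\partial}{\partial x_i}\langle z_i^3\rangle=E\{\langle z_i^4\rangle-\langle z_i\rangle\langle z_i^3\rangle\}.$$

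The fourth moments cancel on taking expectations, leaving

$$\sum_i\sigma_i^2EH_i\le0,\qquad H_i=d_i^4+3d_i^2v_i+d_i\kappa_i-3d_i^2-3v_i. \tag{2.7}$$

Dropping the index and using (2.6), we have

$$\begin{aligned}H-3(d^2-3)&\ge(d^2-3)^2+v(3d^2-2|d|-3)\\&=(1-v)(d^2-3)^2+v\{(d^2-2)^2+(|d|-1)^2+1\}>0 .\end{aligned}$$

With (2.7) this yields $\sum\sigma_i^2E(d_i^2-3)<0$. Since $R(\theta,\delta_p)=\sum\sigma_i^2Ed_i^2$, part (i) follows.

*Proof of (ii).* Take $\theta=0$. We show that the bias of $\delta_{pn}$ is at most about $-\sqrt{3/n}$ when both $n$ and $k/n$ are large.

*Step 1: a comparison vector.* Let $2N\le k$. Put $b_0=0$ and

$$b_i=\frac{i\sqrt{i+1}+(i+1)\sqrt i}{\sqrt3}\quad(1\le i\le N),\qquad b_i=\frac{2N-i}{N}\,b_N\quad(N<i\le2N).$$

Define $q\in\mathbb R^{2N}$ by $q_1=4/\sqrt N-\sqrt3$ and $q_{i+1}=q_i+1/b_i$. For $1\le i\le N$ we then have $q_i=4/\sqrt N-\sqrt{3/i}$ and $i^{3/2}\le b_i\le2i^{3/2}$, and also

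$$b_i-b_{i-1}=\frac{2\sqrt i+i(\sqrt{i+1}-\sqrt{i-1})}{\sqrt3}\ge\sqrt{3i}.$$

Set $m_i=q_i+(b_i-b_{i-1})/i$. The last display shows that $m_i\ge0$ for $i\le N$. For $i>N$ we have $q_i>2/\sqrt N$ and $(b_{i-1}-b_i)/i\le b_N/N^2\le2/\sqrt N$, so again $m_i\ge0$.

Let $\delta'$ be the Pitman estimator for the first $2N$ populations, evaluated at $(X_i+m_i)_{i\le2N}$. Integrating out $t_{2N+1},\ldots,t_k$ reweights the posterior of the $2N$-population problem by a nonincreasing function. Shifting the data by $m$ reweights it by a nondecreasing one. By (c), and because $\delta'$ is ordered,

$$\delta_{pn}\le\delta'_n\le\delta'_i,\qquad n\le i\le2N. \tag{2.8}$$

*Step 2: $\delta'$ is close to $q$.* In this step all vectors lie in $\mathbb R^{2N}$, with inner product $(u,w)=\sum i\,u_iw_i$ and norm $\|\cdot\|$. Summation by parts gives $(q-m,t)=\sum_{i<2N}b_i(t_{i+1}-t_i)$. With $s=t-q$, the posterior defining $\delta'$ is therefore proportional, on the ordered cone, to

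$$\exp\{-\tfrac12\|s\|^2+(X,s)\}\ \exp\Big\{-\sum_{i<2N}b_i(t_{i+1}-t_i)\Big\}.$$

Write $s=\bar s+s^\circ$, where the bar denotes orthogonal projection on the constant vectors. Let $\nu$ be the law of $s^\circ$ when the gaps $t_{i+1}-t_i$ are independent exponential variables with means $1/b_i$. Then $E_\nu s^\circ=0$. Since centering minimizes the norm,

$$E_\nu\|s^\circ\|^2\le\sum_i i\operatorname{Var}_\nu(t_i-t_N)\le\sum_{j<N}\frac{j^2}{b_j^2}+\sum_{j=N}^{2N-1}\frac{2N(2N-j)}{b_j^2}=O(\log N). \tag{2.9}$$

Under the posterior, $\bar s$ has mean $\bar X$, and $s^\circ$ has a density with respect to $\nu$ proportional to $e^F$, where $F=-\frac12\|s^\circ\|^2+(X,s^\circ)$. As $F$ and $e^F$ have nonnegative covariance under $\nu$, the posterior mean of $F$ is at least $E_\nu F=-\frac12E_\nu\|s^\circ\|^2$. Apply Jensen's inequality, and use $\|\bar X\|^2\le2(X,\bar X)$ for the constant component. This gives

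$$\|\delta'-q\|^2\le E_\nu\|s^\circ\|^2+2(X,\delta'-q). \tag{2.10}$$

Let $\Pi X$ be the projection of $X$ on the ordered cone. Since $\delta'$ lies in this cone, $(X,\delta')\le\|\Pi X\|\,\|\delta'\|$. We bound $\Pi X$ by the usual martingale argument (see [4] for equal weights). Let $\mathrm{Av}(j,l)$ be the weighted average of $X_j,\ldots,X_l$. The max–min formula [14] gives

$$\min_{l\ge i}\mathrm{Av}(1,l)\le(\Pi X)_i\le\max_{j\le i}\mathrm{Av}(j,2N).$$

Each family of averages is a martingale as its index interval shrinks. By Doob's inequality,

$$E\|\Pi X\|^2\le\sum_i\Big\{\frac{4i}{1+\cdots+i}+\frac{4i}{i+\cdots+2N}\Big\}=O(\log N).$$

Further, $|q_i|\le4/\sqrt i$ for $i\le N$ and $q_i=O(N^{-1/2}\log N)$ for $i>N$, so $\|q\|^2=O(N\log^2N)$. Put $\Delta^2=E\|\delta'-q\|^2$, which is finite. From (2.9), (2.10) and $E(X,q)=0$ we get

$$\Delta^2\le O(\log N)+O(\sqrt{\log N})\,(\|q\|+\Delta).$$

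Hence $\Delta^2=o(N)$.

*Step 3: the bias.* Fix an integer $r\ge4$ and take $N=r^2n$. The interval $[n,n+n/r]$ contains at least $n/r$ integers. One of them, say $i$, satisfies $E(\delta_i'-q_i)^2\le r\Delta^2/n^2=o(1/n)$. By (2.8),

$$\sqrt n\,E\delta_{pn}\le-c_r+o(1),\qquad c_r=\sqrt{\frac{3r}{r+1}}-\frac4r>0,$$

as $n\to\infty$, uniformly in $k\ge2r^2n$. Therefore

$$R(0,\delta_p)\ge\sum_{n\le k/(2r^2)}(E\delta_{pn})^2\ge(c_r^2-o(1))\log k .$$

Now $M\sim\log k$, and $c_r^2\to3$ as $r\to\infty$. Together with (i), this proves (ii). ∎

**Theorem 2.3 :** Let $f_i(y)=\sigma_i^{-1}e^{-y/\sigma_i}$, $y>0$, with known scales $\sigma_i$.

(i) For every partial order and every $\theta\in\Omega$, $R(\theta,\delta_p)\le9M$.

(ii) For the order $\theta_1\le\cdots\le\theta_k$ with $\sigma_i^2=1/i$, $R(0,\delta_p)/M\to9$ as $k\to\infty$.

*Proof of (i).* Write $u^+=\max(u,0)$ and $u^-=\max(-u,0)$. Let $\alpha_i\downarrow-\infty$ and $\beta_i\uparrow\varepsilon_i$ in (2.4), keeping the boundary terms. Almost surely,

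$$\sum_i\Big\{\frac{\langle(z_i^-)^3\rangle}{\sigma_i}+\varepsilon_i^3\rho_i\Big\}\le\sum_i\Big\{3\langle z_i^2\rangle+\frac{\langle(z_i^+)^3\rangle}{\sigma_i}\Big\}, \tag{2.11}$$

where $\rho_i$ is the left limit at $\varepsilon_i$ of the posterior density of $z_i$. The right side is integrable, by the proof of Theorem 2.1 and because $z_i^+\le\varepsilon_i$.

Fix $i$, condition on the other errors and rescale so that $\sigma_i=1$. The posterior density of $z_i$ is then $\lambda(z)/\Lambda(\varepsilon_i)$ on $z<\varepsilon_i$, where $\Lambda(x)=\int_{-\infty}^x\lambda$ and $\lambda$ does not depend on $\varepsilon_i$. By (a), both $\lambda$ and $\Lambda$ are log-concave. Also $\Lambda(0)>0$, because $K$ contains an open set of vectors with negative coordinates.

Draw $\varepsilon_i$, and then draw $Z$ from this posterior. At $y>0$ the density of $Z$ is

$$\lambda(y)\int_y^\infty\frac{e^{-x}}{\Lambda(x)}\,dx\le e^{-y}\frac{\lambda(y)}{\Lambda(y)} .$$

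Hence $E(Z^+)^3\le E(\varepsilon_i^3\rho_i)$. Restoring the scales and taking expectations in (2.11), we obtain

$$\sum_i\sigma_i^{-1}E\langle(z_i^-)^3\rangle\le3\sum_iE\langle z_i^2\rangle. \tag{2.12}$$

By log-concavity, $\Lambda(y)/\Lambda(y+u)$ is nondecreasing in $y$ for each $u>0$. Thus for $y\ge0$,

$$P(Z>y)=e^{-y}\int_0^\infty e^{-u}\Big\{1-\frac{\Lambda(y)}{\Lambda(y+u)}\Big\}du\le e^{-y}P(Z>0),$$

and so $E(Z^+)^2\le2P(Z>0)$. For $u\ge0$ we have $u^3-\frac92u^2+\frac{27}2=(u-3)^2(u+\frac32)\ge0$. It follows that

$$E(Z^-)^3\ge\tfrac92E(Z^-)^2-\tfrac{27}2P(Z\le0)\ge\tfrac92EZ^2-\tfrac{27}2 .$$

Substituting in (2.12) gives $\frac32\sum_iE\langle z_i^2\rangle\le\frac{27}2\sum_i\sigma_i^2$. Part (i) follows by Jensen's inequality.

*Proof of (ii).* Take the simple order, $\theta=0$ and, for the moment, arbitrary scales. Put $B_j=\sum_{i\le j}\sigma_i^{-1}$. The posterior is proportional to $\exp(\sum t_i/\sigma_i)$ on the set of ordered $t$ with $t_i<x_i$ for all $i$.

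By (c), removing the constraints $t_i<x_i$ for $i<k$ cannot lower a coordinate mean. After their removal, the gaps $t_{j+1}-t_j$ $(j<k)$ and $x_k-t_k$ are independent exponential variables with rates $B_j$ and $B_k$. Hence

$$E\delta_{pn}\le\sigma_k-\sum_{j=n}^k\frac1{B_j}. \tag{2.13}$$

For $\sigma_i^2=1/i$ we have $B_j\le\frac23(j+1)^{3/2}$, so $E\delta_{pn}\le4/\sqrt k-3/\sqrt{n+1}$. The triangle inequality gives

$$R(0,\delta_p)^{1/2}\ge3\Big(\sum_{n=1}^k\frac1{n+1}\Big)^{1/2}-4 .$$

Since $M\sim\log k$, this and (i) prove (ii). ∎

**Remark 1 :** No constant serves for all convex cones, even with normal errors. Take the cone $\{0\le\theta_j\le a\theta_1,\ j=2,\ldots,k\}$, with $\sigma_1=1$ and $\sigma_j=1/k$ for $j\ge2$. Then $M<2$. As $a\downarrow0$, $\delta_{p1}$ tends to the mean $d$ of the density proportional to $t^{k-1}e^{-(t-x_1)^2/2}$ on $t>0$. Under this density $t(t-x_1)$ has mean $k$, and $t$ has variance at most 1 by (b). So $d^2\ge k-1$ when $x_1\ge0$. By Fatou's lemma the lower limit of $R(0,\delta_p)$ is at least $(k-1)/2$.

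**Remark 2 :** Theorem 2.1 has no analogue for the scale invariant loss of [11], although $\delta_p$ is exactly minimax under that loss for normal populations. Take $k\ge3$ simply ordered exponential populations, with $\sigma_1=\sigma_k=1$ and all other scales equal to $k$. Then $B_j\le2$ for $j<k$, and (2.13) gives $E\delta_{p1}\le-(k-3)/2$. The scale invariant risk at 0 is thus at least $(k-3)^2/4$, while its minimax value is $k$.

**Remark 3 :** By Theorems 2.1 and 2.3, the best constant for the whole log-concave class lies between 9 and 56. We have not determined it.

## 3. *Applications*

**Example 1 :** In a trial with increasing doses of a fertilizer, dose $i$ is applied to $n_i$ plots. The yields are normal with a common known variance $\tau^2$ and nondecreasing means. Theorem 2.2 applies to the sample means, so the total mean squared error of $\delta_p$ is below $3\tau^2\sum1/n_i$ however unbalanced the design is. If $n_i=i$ and the fertilizer has no effect, the factor 3 is approached as the number of doses grows. The upper bound also covers comparisons with a control, umbrella orders with a known peak, and factorial layouts that are monotone in each factor.

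**Example 2 :** Successive versions of a component have nondecreasing guarantee times $\theta_i$ and exponential lifetimes beyond them, with known scales $\tau_i$. If $n_i$ items of version $i$ are tested, the first failure time is sufficient, and its excess over $\theta_i$ is exponential with scale $\tau_i/n_i$. By Theorem 2.3 the risk of $\delta_p$ is at most $9\sum(\tau_i/n_i)^2$.

**Example 3 :** Inequality (2.5) holds for each data set, whatever law produced it. It therefore applies also to normal samples of sizes $n_i\ge4$ whose variances $\tau_i^2$ are unknown and unequal. Let $s_i$ be the estimated standard error of the $i$th sample mean. Under the prior $1_\Omega(\theta)\,d\theta\prod d\tau_i/\tau_i$, the posterior of $\theta$ is the restriction to $\Omega$ of a product of Student densities, with scales $s_i$ and $\nu_i=n_i-1\ge3$ degrees of freedom.

For the standard Student density, $V'(y)=(\nu+1)y/(\nu+y^2)$. For every $\nu\ge3$ we have $|V'(y)|\le4|y|/3$, and $yV'(y)\ge3.9$ when $|y|\ge20$. With $c=1/2$, the braces in (2.3) are therefore negative whenever $|y|\ge20(1+|x|)$. Hence $G(x)\le A(1+x^4)$ for an absolute constant $A$.

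The mean $\bar X_i$ is independent of $s_i$, and $Es_i^{-2}\le3n_i/\tau_i^2$. By (2.5), the risk of the posterior mean is at most

$$2A\sum_iE\Big\{s_i^2+\frac{(\bar X_i-\theta_i)^4}{s_i^2}\Big\}\le20A\sum_i\frac{\tau_i^2}{n_i}.$$

This is an absolute multiple of the risk of the sample means, for every partial order and all values of the unknown variances.
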